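\documentclass[a4paper,11pt]{amsart}
\usepackage{natbib,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\ci{\perp}
\def\nci{\not\perp}
\def\bi{\leftrightarrow}
\def\sm{\setminus}

\begin{document}

\title[]{Learning Maximal Covariance-Concentration Graphs without Faithfulness: Lower Bounds and Matching Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how far the faithfulness assumption can be weakened in constraint based learning of AMP chain graphs and maximal covariance-concentration graphs (MCCGs). Pe\~{n}a asked whether the composition property is enough for correct and efficient learning. We show that it is not. For either family, finding an inclusion optimal graph over $n$ nodes takes $2^{n/4}$ independence tests, even if the distribution is Markovian with respect to a known graph of maximum degree three.

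For MCCGs, we determine the number of tests up to a polynomial factor under every combination of intersection, composition and weak transitivity. Unless both intersection and composition are assumed, it lies between $s(n)$ and $O(n^6 s(n))$, where $s(n)$ is the largest number of minimal separators of two nodes in a graph. If exactly these two properties are assumed, it is $\Theta(n^2 \log n)$. Under faithfulness, it is $\Theta(n^2)$.

Finally, we show that recognizing an inclusion optimal MCCG is exponentially harder than finding one. The former takes $\Omega(2^n/\sqrt{n})$ tests, and the latter $O(1.62^n)$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is about learning chain graphs (CGs) under the Andersson-Madigan-Perlman (AMP) interpretation \citep{AMP2001}, and the marginal models of them known as maximal covariance-concentration graphs (MCCGs). \citet{Pena2013} introduced MCCGs, and gave a constraint based learning algorithm for each of the two families. Both algorithms assume that the distribution is faithful to some graph in the family, as do the later algorithms for AMP CGs of \citet{Javidian2020}. For directed acyclic graphs and Lauritzen-Wermuth-Frydenberg CGs, score+search algorithms find an inclusion optimal graph with the composition property in place of faithfulness \citep{ChickeringMeek2002,Pena2014}. These algorithms rest on Meek's conjecture, which Pe\~{n}a refuted for AMP CGs and for MCCGs. He left open, for both families, whether a constraint based algorithm can nevertheless be correct and efficient under composition \citep[Sections 3.2 and 4.3]{Pena2013}.

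We answer this question in the negative for both families. For MCCGs, we also find out which assumptions do allow efficient learning. Table \ref{tab:summary} collects the results. The tests counted there may involve arbitrary sets of variables and may be chosen adaptively. The function $s(n)$ is the largest number of minimal separators of two nodes in a graph with $n$ nodes. It is known to be $\Omega(1.442^n)$ and $O(1.619^n)$. Composition is sometimes assumed on the understanding that the distribution is strictly positive, so that intersection holds too. The table shows that this reading of the question has the opposite answer for MCCGs.

\begin{table}[ht]
\caption{Worst-case number of tests that a deterministic algorithm needs to find an inclusion optimal MCCG.}\label{tab:summary}
\centering\small
\begin{tabular}{llll}
\hline
Assumption & Lower & Upper & Theorems\\
\hline
Faithfulness & $\binom{n}{2}$ & $O(n^2)$ & \ref{the:faithful}\\
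Intersection, composition, weak trans. & $\binom{n}{2}$ & $O(n^2 \log n)$ & \ref{the:fast}, \ref{the:faithful}\\
Intersection, composition & $\Omega(n^2 \log n)$ & $O(n^2 \log n)$ & \ref{the:fast}, \ref{the:log}\\
Composition, with or without weak trans. & $s(n)$ & $O(n^6 s(n))$ & \ref{the:composition}, \ref{the:general}\\
Intersection, with or without weak trans. & $s(n)$ & $O(n^6 s(n))$ & \ref{the:intersection}, \ref{the:general}\\
Weak transitivity, or nothing & $s(n)$ & $O(n^6 s(n))$ & \ref{the:composition}, \ref{the:general}\\
\hline
\end{tabular}
\end{table}

There are three main sections. In Section \ref{sec:lower}, we prove the exponential lower bounds. The bound under composition holds for every family of graphical models that contains the undirected graphs. Earlier lower bounds assume faithfulness. They come from large cliques \citep{Zhang2024,Franquesa2026}, or from a limit on the size of the conditioning sets \citep{Korhonen2024}. Ours is exponential on triangle-free graphs of maximum degree three, and it puts no limit on the tests.

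In Section \ref{sec:general}, we match these bounds with an algorithm that is correct for every distribution. Therefore, assuming composition alone saves at most a polynomial factor over assuming nothing. The main obstacle is the failure of Meek's conjecture. We show that merely deciding whether a given MCCG can be improved takes $\Omega(2^n/\sqrt{n})$ tests, which is far more than $s(n)$. Our algorithm avoids this problem by sometimes giving up independencies that it has already found.

In Section \ref{sec:both}, we assume intersection and composition. We present an algorithm that performs $O(n^2 \log n)$ tests regardless of the density of the graph, and we prove that this is optimal. By comparison, the algorithm for MCCGs of \citet{Pena2013} performs exponentially many tests on dense graphs, even under faithfulness.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix the notation and recall the results that we use. Graphs and distributions are over a set $V$ of $n \geq 2$ nodes. The random variable at a node may be a vector. We write $A$ for $\{A\}$, and $X \triangle Y$ for the symmetric difference of $X$ and $Y$.

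Two nodes of a graph $G$ are joined by at most one edge, which is undirected ($A - B$) or bidirected ($A \bi B$). The neighbors $ne_G(X)$, spouses $sp_G(X)$ and adjacents $ad_G(X)$ of $X \subseteq V$ are the nodes outside $X$ that are joined to $X$ by an undirected edge, a bidirected edge and any edge, respectively. We write $G_X$ for the subgraph induced by $X$. Subgraphs inherit the types of their edges. The words connected, component and complete disregard the types of the edges. An undirected component is a maximal set connected by undirected edges, and $co_G(A)$ is the one that contains $A$. A \emph{proper component} is an undirected component that is not complete. A node is \emph{simplicial} if its neighbors are neighbors of each other. The inner nodes of a chordless undirected path are not simplicial and, thus, every proper component has a non-simplicial node. The \emph{scope} of $A$ is $sc_G(A) = co_G(A) \cup sp_G(A)$.

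A MCCG is a graph in which
\begin{itemize}
\item[C1:] every node that has a spouse is simplicial, and
\item[C2:] no bidirected edge has both ends in the same undirected component.
\end{itemize}
It is \emph{blargest} if each of its undirected components is proper or a single node. An inner node of a path is a triplex node if at least one of its two edges in the path is bidirected. A path is $Z$-open if its triplex nodes are in $Z$, and each of its other inner nodes is outside $Z$ or has a spouse in $G$. For pairwise disjoint $X, Y, Z \subseteq V$, we write $X \ci_G Y | Z$ if no $Z$-open path joins $X$ and $Y$. The set of these separations is denoted by $I(G)$. These definitions are equivalent to those of \citet{Pena2013}.

We write $X \ci_p Y | Z$ for conditional independence in a distribution $p$, $I(p)$ for the set of these statements, and $p_K$ for the marginal over $K$. We say that $p$ is Markovian with respect to $G$ if $I(G) \subseteq I(p)$, and faithful to $G$ if $I(G)=I(p)$. A member $G$ of a family of graphs is \emph{inclusion optimal} for $p$ if $I(G) \subseteq I(p)$ and no member $F$ has $I(G) \subsetneq I(F) \subseteq I(p)$. An algorithm accesses $p$ only through \emph{tests}. A test is a triple $(X,Y,Z)$, and its answer tells whether $X \ci_p Y | Z$. Algorithms are deterministic unless otherwise stated.

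Every distribution satisfies symmetry and the equivalence
\[
X \ci Y \cup W | Z \iff X \ci W | Z \ \land\ X \ci Y | Z \cup W,
\]
which comprises decomposition, weak union and contraction. We often use these properties without mention. A distribution may also satisfy the following:
\begin{itemize}
\item Intersection: $X \ci Y | Z \cup W \land X \ci W | Z \cup Y \Rightarrow X \ci Y \cup W | Z$.
\item Composition: $X \ci Y | Z \land X \ci W | Z \Rightarrow X \ci Y \cup W | Z$.
\item Weak transitivity: $X \ci Y | Z \land X \ci Y | Z \cup E \Rightarrow X \ci E | Z \lor E \ci Y | Z$, for a single node $E$.
\end{itemize}
Strictly positive distributions satisfy intersection, and Gaussian distributions satisfy composition \citep{Studeny2005}. For every MCCG $G$, some regular Gaussian distribution is faithful to $G$, and $I(G)$ satisfies all the properties above \citep[Theorem 2 and Corollary 1]{Pena2013}.

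The covariance graph of $p$ has the edge $A \bi B$ if and only if $A \nci_p B$. The concentration graph has the edge $A - B$ if and only if $A \nci_p B | V \sm \{A,B\}$. Under intersection, $p$ is Markovian with respect to an undirected graph if and only if this contains the concentration graph \citep[Theorem 3.7]{Lauritzen1996}.

The product $p \times q$ is obtained by drawing independently from $p$ and $q$ and pairing the two values at each node. It satisfies $I(p \times q) = I(p) \cap I(q)$. This construction goes back to \citet{GeigerPearl1993}.

Finally, let $A$ and $B$ be non-adjacent nodes of $G$. A set $S \subseteq V \sm \{A,B\}$ is a minimal $(A,B)$-separator if the components $C_A$ and $C_B$ of $G_{V \sm S}$ that contain $A$ and $B$ are different, and $ad_G(C_A) = ad_G(C_B) = S$. Let $s_G(A,B)$ be the number of such sets, and let $s(n)$ be its maximum over all $G$, $A$ and $B$. Then,
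\[
3^{\lfloor (n-2)/3 \rfloor} \leq s(n) = O(1.6181^n).
\]
The lower bound is obtained by joining $A$ and $B$ by disjoint paths with three inner nodes each \citep{Fomin2008}. The upper bound is due to \citet{FominVillanger2012}. See \citet{GaspersMackenzie2015} for a slightly better lower bound.

\section{Lower Bounds under Composition or Intersection Alone}\label{sec:lower}

In this section, we show that a learning algorithm must spend one test on every minimal separator of two nodes. We use the two textbook counterexamples to intersection and composition. Let $D \subseteq V$ have at least two nodes.
\begin{itemize}
\item In the \emph{copy} distribution $c_D$, all the nodes in $D$ equal a single standard Gaussian variable, and the other nodes are independent standard Gaussian variables. Then, $X \nci Y | Z$ if and only if $X$ and $Y$ both meet $D$ and $Z \cap D = \emptyset$.
\item The \emph{parity} distribution is $r_D(x) = 2^{-n}(1 + \frac{1}{2}\prod_{A \in D} x_A)$ for $x \in \{-1,1\}^V$. Then, $X \nci Y | Z$ if and only if $X$ and $Y$ both meet $D$ and $D \subseteq X \cup Y \cup Z$.
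\end{itemize}

\begin{lemma}\label{lem:lost}
Let $G$ be an undirected graph, and let $q$ be a regular Gaussian distribution that is faithful to it. Fix non-adjacent nodes $A$ and $B$. For every minimal $(A,B)$-separator $S$, let $p_S = q \times c_D$ with $D = C_A \cup C_B$. Then,
\begin{itemize}
\item[(a)] $I(p_S) \subsetneq I(G)$, and the sets $I(G) \sm I(p_S)$ are pairwise disjoint,
\item[(b)] $p_S$ is Markovian with respect to $G$ plus the edge $A - B$, and
\item[(c)] $p_S$ is Gaussian and satisfies composition and weak transitivity.
\end{itemize}
\end{lemma}

\begin{proof}
Say that a separation $X \ci_G Y | Z$ is lost if it is not in $I(p_S)$. This happens if and only if $X$ and $Y$ meet $D$ and $Z$ does not. In particular, $A \ci_G B | S$ is lost.

Consider any lost separation. The sets $C_A$ and $C_B$ are connected and avoid $Z$. Hence, $X$ meets one of them and $Y$ meets the other. Every node in $S$ is adjacent to both sets and, thus, $S \subseteq Z$. So $C_A$ and $C_B$ are components of $G_{V \sm Z}$. Then, $Z$ determines $C_A$, and $C_A$ determines $S$. This proves (a). Adding $A - B$ makes $D$ connected, so no lost separation holds in the resulting graph. This proves (b).

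The product of two Gaussian distributions is Gaussian and, thus, satisfies composition. Assume now that $X \ci Y | Z$ and $X \ci Y | Z \cup E$ hold in $p_S$. By weak transitivity of $I(G)$ and symmetry, we may assume that $X \ci_G E | Z$. If this separation is not lost, we are done. If it is lost, then $E \in D$, $X$ meets $D$, and $D$ is a union of components of $G_{V \sm Z}$. Since $X \ci_G Y | Z$ is not lost, $Y$ avoids $D$. Therefore, $E \ci_G Y | Z$ holds and is not lost.
\end{proof}

\begin{theorem}\label{the:composition}
Consider a family of graphical models that contains the undirected graphs with their usual separation, such as AMP CGs or MCCGs. Assume that an algorithm returns an inclusion optimal member of the family for every Gaussian distribution that satisfies composition and weak transitivity. Then, for every undirected graph $G$ and non-adjacent nodes $A$ and $B$, the algorithm performs at least $s_G(A,B)$ tests on any input that is faithful to $G$. A randomized algorithm that is correct with probability $2/3$ performs at least $s_G(A,B)/3$ tests in expectation.
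\end{theorem}

\begin{proof}
All the distributions that are faithful to $G$ give the same answers, so consider $q$ in Lemma \ref{lem:lost}. A correct output for $q$ induces $I(G)$, and a correct output for $p_S$ does not. Hence, for every $S$, the run on $q$ must contain a test in $I(G) \sm I(p_S)$. These sets are disjoint.

In the randomized case, use the same random bits for $q$ and $p_S$. The two runs coincide unless the run on $q$ contains a test in $I(G) \sm I(p_S)$. So this event has probability at least $2/3 - 1/3$. Now sum over $S$.
\end{proof}

\begin{corollary}\label{cor:cubic}
Let $n=4k$. Learning an inclusion optimal AMP CG or MCCG under composition and weak transitivity takes at least $2^{n/4}$ tests, even if the algorithm is given a triangle-free undirected graph of maximum degree three with respect to which the distribution is Markovian.
\end{corollary}

\begin{proof}
Let $G$ consist of the paths $A_1 - \ldots - A_k$ and $B_1 - \ldots - B_k$, and the paths $A_i - A'_i - B'_i - B_i$ for $1 \leq i \leq k$. Choosing one of $A'_i$ and $B'_i$ for every $i$ gives a minimal $(A_1,B_1)$-separator. By Lemma \ref{lem:lost}(b), all the distributions in the previous proof are Markovian with respect to $G$ plus the edge $A_1 - B_1$. This graph is triangle-free and has degrees at most three.
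\end{proof}

The same bound holds for MCCGs if we keep intersection and drop composition. We derive it from the duality between concentration and covariance graphs \citep[see, e.g.,][]{Malouche2013}.

\begin{theorem}\label{the:intersection}
Learning an inclusion optimal MCCG takes at least $s(n)$ tests, even for strictly positive distributions that satisfy weak transitivity.
\end{theorem}

\begin{proof}
Keep the notation of Lemma \ref{lem:lost}. Let $G'$ be the bidirected graph with the adjacencies of $G$, let $q'$ be a regular Gaussian distribution that is faithful to $G'$, and let $p'_S = q' \times r_D$. The involution $(X,Y,Z) \mapsto (X,Y,V \sm (X \cup Y \cup Z))$ maps $I(G)$ to $I(G')$ and $I(c_D)$ to $I(r_D)$. So it maps $I(p_S)$ to $I(p'_S)$, and the sets $I(G') \sm I(p'_S)$ are non-empty and disjoint.

Assume that $X \ci Y | Z$ and $X \ci Y | Z \cup E$ hold in $p'_S$. Applying weak transitivity of $p_S$ to their images shows that $X \ci E | Z \cup Y$ or $E \ci Y | Z \cup X$ holds in $p'_S$. Contraction with $X \ci Y | Z$ gives $X \ci E | Z$ or $E \ci Y | Z$. So $p'_S$ satisfies weak transitivity. We conclude as in Theorem \ref{the:composition}.
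\end{proof}

\subsection{Discussion}

It is known that the pairwise Markov property may fail to imply the global one when intersection or composition is missing \citep[Section 6.3]{SadeghiLauritzen2014}. The results above give the price of this failure. Note that the price is paid on faithful inputs. If the input is faithful to the graph $G$ in Corollary \ref{cor:cubic}, then both algorithms of \citet{Pena2013} stop after polynomially many tests. Any algorithm that is correct under composition performs $2^{n/4}$ tests on that same input.

The distributions $p_S$ are singular Gaussian distributions with two coordinates per node. They can be replaced by discrete distributions with four states per node. It suffices to take for $q$ a binary distribution that is faithful to $G$ \citep{Pena2009}, and to use fair coins in $c_D$.

\section{Algorithm for Learning MCCGs without Assumptions}\label{sec:general}

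In this section, we present an algorithm that finds an inclusion optimal MCCG for any distribution with $O(n^6 s(n))$ tests. It is shown in Table \ref{tab:general}. We first introduce the concepts that it uses.

Let $G$ be a blargest MCCG. A \emph{cell} of $G$ is either a proper component, or a complete set of the form $A \cup ad_G(A)$ that meets no proper component. A node in a cell $K$ is \emph{interior} if it has no adjacent outside $K$, and it is a \emph{border} node otherwise. The scope of an interior node is $K$, whereas the scope of a border node strictly contains $K$. Every cell has an interior node, and no node is interior to two cells.

Let $U_K$ be the undirected graph over $K$ with the adjacencies of $G_K$. A graph over $K$ is \emph{admissible} if it is a subgraph of $U_K$ in which all the border nodes are simplicial. Note that $U_K$ is admissible. A \emph{class} of $K$ is a component of the subgraph induced by the border nodes. Two simplicial nodes that are neighbors have the same remaining neighbors. Hence, if $C$ is a class and $N_C = ne_{U_K}(C)$, then $C \cup N_C$ is complete and $N_C$ consists of interior nodes. A \emph{move} on $K$ is one of the following ways to obtain an admissible graph from $U_K$.
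\begin{itemize}
\item[M1:] Remove an edge between two interior nodes, provided that the result is admissible.
\item[M2:] Remove all the edges between a class $C$ and one node in $N_C$.
\item[M3:] Split a class into two non-empty parts, and remove all the edges between them.
\end{itemize}

Given a cell $K$ and an admissible graph $U$, let $\mathcal{K}$ consist of $K$ and the proper components of $G$. These sets are disjoint. The graph $G[K,U]$ has the edges of $U$ within $K$, and the edges of $G$ within the other members of $\mathcal{K}$. In addition, it has the edge $A \bi B$ whenever no member of $\mathcal{K}$ contains both nodes and neither node is interior to a member of $\mathcal{K}$. Then, $G[K,U]$ is a MCCG. It may have many bidirected edges that are not in $G$.

\begin{table}[ht]
\caption{Algorithm for learning MCCGs without assumptions.}\label{tab:general}
\centering\small
\begin{tabular}{rl}
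\hline
& Input: Any distribution $p$.\\
& Output: A MCCG $G$ that is inclusion optimal for $p$.\\[3pt]
1 & Start with the complete bidirected graph as $G$\\
2 & Visit each bidirected edge once, and remove it if this keeps $I(G) \subseteq I(p)$\\
3 & If a move on a cell $K$ gives a graph $U$ with $I(G[K,U]) \subseteq I(p)$ then\\
4 & \quad Replace $G$ with $G[K,U]$ and go to line 2\\
\hline
\end{tabular}
\end{table}

\subsection{Markov Properties of MCCGs}

We start by showing how to check the conditions in lines 2 and 3. A \emph{core} of a MCCG is a set of nodes without spouses that contains all the non-simplicial nodes. By C1, the non-simplicial nodes form a core, and so do the nodes without spouses. The next lemma uses the shortcut with which \citet[Section 4]{Pena2013} simplifies the definition of open path.

\begin{lemma}\label{lem:core}
Let $W$ be a core of a MCCG $G$. Then, $X \nci_G Y | Z$ if and only if some path between $X$ and $Y$ has all its inner nodes in $W \triangle Z$.
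\end{lemma}

\begin{proof}
Assume that a path has a subpath $A - E - B$ with $E \notin W$. Then, $E$ is simplicial, and the subpath can be replaced with $A - B$. This does not change which of the remaining nodes are triplex nodes. So it preserves both being $Z$-open and having the inner nodes in $W \triangle Z$. Therefore, it suffices to consider paths whose non-triplex inner nodes are in $W$. These nodes have no spouses, and the triplex nodes are outside $W$. For such paths, the two conditions coincide.
\end{proof}

By \emph{flattening} an undirected component, we mean removing its edges and joining every two of its nodes by a bidirected edge.

\begin{lemma}\label{lem:basic}
Let $F$ and $G$ be MCCGs.
\begin{itemize}
\item[(a)] If $F$ is a subgraph of $G$, then $I(G) \subseteq I(F)$.
\item[(b)] $A \ci_G Y$ if and only if $Y \cap sc_G(A) = \emptyset$.
\item[(c)] If $I(G) \subseteq I(F)$, then $sc_F(A) \subseteq sc_G(A)$ and $ad_F(A) \subseteq ad_G(A)$ for all $A$.
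\item[(d)] Flattening an undirected component $K$ of $G$ gives a MCCG $G'$ with the same scopes and with $I(G') \subseteq I(G)$. Equality holds if $K$ is complete.
\item[(e)] If $X$, $Y$ and $Z$ lie in one undirected component $K$, then $X \ci_G Y | Z$ if and only if $X \ci_{G_K} Y | Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A path that is $Z$-open in $F$ is $Z$-open in $G$.

(b) A path without triplex nodes is a single edge or is undirected.

(c) The first inclusion follows from (b). For the second, Lemma \ref{lem:core} shows that any two non-adjacent nodes $A$ and $B$ are separated by $W \sm \{A,B\}$.

(d) First add the missing undirected edges within $K$, and apply (a). Then make the edges within $K$ bidirected. This changes neither the adjacencies nor the non-simplicial nodes, so it does not change the separations by Lemma \ref{lem:core}.

(e) A path that leaves $K$ has a triplex node outside $K$, so it is not $Z$-open. A shortest $Z$-open path within $K$ has no simplicial inner node, so it avoids $Z$. Conversely, a path in $G_K$ that avoids $Z$ is $Z$-open in $G$.
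\end{proof}

By (d), every MCCG has the same separations as some blargest MCCG. For disjoint sets $R$ and $Z$, call $T \subseteq R$ a \emph{factor} of $R$ given $Z$ if $T \ci_p R \sm T | Z$.

\begin{lemma}\label{lem:factors}
The factors of $R$ given $Z$ are closed under complement and union. The minimal non-empty factors partition $R$, and they can be found with $|R|^2$ tests.
\end{lemma}

\begin{proof}
Closure under complement is symmetry. Let $T$ and $T'$ be factors, and let $O = R \sm (T \cup T')$. Then, $O \ci_p T | Z$ and $O \ci_p T' \sm T | Z \cup T$. So $T \cup T'$ is a factor by contraction.

Now add a node $A$ to $R$. Let $T$ be a minimal non-empty factor of $R \cup A$ that avoids $A$. Then, $T$ is a factor of $R$. It is a minimal one because, by contraction, every factor of $R$ within $T$ is a factor of $R \cup A$. Hence, we can update the partition by testing whether each old part is still a factor, and merging with $A$ those that are not.
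\end{proof}

For bidirected graphs, condition (ii) below is a form of the connected set Markov property of \citet{Richardson2003}.

\begin{lemma}\label{lem:markov}
Let $W$ be a core of a MCCG $G$. The following are equivalent for any distribution $p$:
\begin{itemize}
\item[(i)] $I(G) \subseteq I(p)$.
\item[(ii)] $P \ci_p Q | W \sm (P \cup Q)$ for all disjoint sets $P$ and $Q$ with no edge between them.
\item[(iii)] $C_A \ci_p V \sm (C_A \cup S) | S \cap W$ for every ordered pair of non-adjacent nodes $A$ and $B$, and every minimal $(A,B)$-separator $S$.
\end{itemize}
In particular, (i) can be checked with $n^2 s(n)$ tests.
\end{lemma}

\begin{proof}
Assume (i). Every path from $C_A$ to $V \sm (C_A \cup S)$ has an inner node in $S$, and this node is not in $W \triangle (S \cap W)$. So (iii) holds by Lemma \ref{lem:core}.

Assume (iii). Let $R = P \cup Q$ and $Z = W \sm R$. By Lemma \ref{lem:factors}, (ii) follows if every component $D$ of $G_R$ is a factor of $R$ given $Z$. Let $C$ be a component of the subgraph induced by $V \sm (D \cup ad_G(D))$, and let $S = ad_G(C)$. Since $S \subseteq ad_G(D)$, the set $S$ avoids $R$, and it is a minimal $(A,B)$-separator with $C_A = C$ for any $A \in C$ and $B \in D$. Moreover, $S \cap Z = S \cap W$. So (iii) implies $R \cap C \ci_p R \sm C | Z$ by weak union and decomposition. The sets $R \cap C$ partition $R \sm D$. Hence, $D$ is a factor by Lemma \ref{lem:factors}.

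Assume (ii), and let $X \ci_G Y | Z$. Let $R = X \cup Y \cup (W \triangle Z)$. By Lemma \ref{lem:core}, no path in $G_R$ joins $X$ and $Y$. So $R$ splits into sets $P \supseteq X$ and $Q \supseteq Y$ with no edge between them. Then, $P \ci_p Q | W \cap Z$ by (ii). Since $Z \sm W \subseteq R$, weak union and decomposition give $X \ci_p Y | Z$.
\end{proof}

\subsection{Correctness of the Algorithm}

Throughout this subsection, $G$ is a blargest MCCG.

\begin{lemma}\label{lem:moves}
Every admissible graph $U' \neq U_K$ is a subgraph of the result of some move on $K$.
\end{lemma}

\begin{proof}
Consider the following cases.
\begin{description}
\item[Case 1] $U'$ lacks an edge within a class $C$. Since the nodes in $C$ are simplicial, $U'_C$ is not connected. So M3 applies.
\item[Case 2] Case 1 does not apply, and $U'$ lacks an edge between a class $C$ and a node $A \in N_C$. The nodes in $C$ are simplicial and pairwise adjacent in $U'$, so none of them is adjacent to $A$. So M2 applies.
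\item[Case 3] Only edges between interior nodes are missing. Every border node has the same neighbors in $U_K$ and $U'$, and these are pairwise adjacent in $U'$. So M1 applies to any missing edge.\qedhere
\end{description}
\end{proof}

There may be exponentially many moves M3. The next lemma reduces them to the problem solved in Lemma \ref{lem:factors}. It is the reason for the additional bidirected edges in $G[K,U]$.

\begin{lemma}\label{lem:split}
Assume that $I(G) \subseteq I(p)$. Let $U$ result from splitting a class $C$ of a cell $K$ into $X$ and $Y$. Then, $I(G[K,U]) \subseteq I(p)$ if and only if $X \ci_p Y | N_C$.
\end{lemma}

\begin{proof}
Let $G' = G[K,U_K]$ and $G'' = G[K,U]$. By Lemma \ref{lem:basic}(a,d), $I(G') \subseteq I(G) \subseteq I(p)$. The interior nodes of the members of $\mathcal{K}$ form a core $W$ of both $G'$ and $G''$. In both graphs, every node in $C$ has the same set $S$ of adjacents outside $C$, namely
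\[
S = N_C \cup (V \sm (K \cup W)).
\]
Let $O = V \sm (C \cup S)$. Since $S$ avoids $W \triangle N_C$, Lemma \ref{lem:core} gives $X \ci_{G''} Y | N_C$ and $C \ci_{G'} O | N_C$. The former proves the only if part.

For the if part, we check Lemma \ref{lem:markov}(ii) for $G''$. Let $P$ and $Q$ have no edge between them in $G''$, and let $Z = W \sm (P \cup Q)$. If they have no edge between them in $G'$ either, we are done. Otherwise, we may assume that $P$ meets $X$ and $Q$ meets $Y$. Then, $P \cap C \subseteq X$, $Q \cap C \subseteq Y$, and $P \cup Q$ avoids $S$. Hence, $N_C \subseteq Z \subseteq N_C \cup O$ and $(P \cup Q) \sm C \subseteq O$.

The sets $X$, $Y$ and $O$ are mutually independent given $N_C$. Therefore, $P \cap C$, $Q \cap C$ and $(P \cup Q) \sm C$ are mutually independent given $Z$. Moreover, $P \sm C \ci_p Q \sm C | Z$ by Lemma \ref{lem:markov}(ii) for $G'$, because $C$ avoids $W$. Consequently, $P \ci_p Q | Z$.
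\end{proof}

We now show that a proper component created by the algorithm is present in every better MCCG. An interior node $A$ of a cell $K$ is \emph{tight} if
\[
A \nci_p (V \sm K) \cup B \quad \text{for all } B \in K \sm A.
\]
A proper component $K$ is \emph{anchored} if two of its nodes are separated in $G_K$ by a set of tight interior nodes. This set is not empty, because $K$ is connected. We say that $G$ is \emph{settled} if
\begin{itemize}
\item[S1:] $I(G) \subseteq I(p)$,
\item[S2:] S1 fails after removing any one bidirected edge, and
\item[S3:] every proper component is anchored.
\end{itemize}

\begin{remark}\label{rem:tight}
Let $A$ be tight in $K$, and let $F$ be a MCCG with $I(F) \subseteq I(p)$. If $sc_F(A) \subseteq K$, then $sc_F(A) = K$ by Lemma \ref{lem:basic}(b).
\end{remark}

\begin{remark}\label{rem:anchor}
If all the interior nodes of a proper component are tight, then it is anchored. Indeed, the inner nodes of its chordless paths are interior, so two non-adjacent nodes are separated by the remaining interior nodes.
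\end{remark}

\begin{lemma}\label{lem:tight}
If $G$ satisfies S1 and S2, then every interior node of a complete cell is tight.
\end{lemma}

\begin{proof}
Let $A$ be interior to a complete cell $K$. Assume to the contrary that $A \ci_p (V \sm K) \cup B$ for some $B \in K \sm A$. Let $G'$ be $G$ without the edge $A \bi B$. The non-simplicial nodes form a core $W$ of both graphs, and $W$ avoids $K$. We check Lemma \ref{lem:markov}(ii) for $G'$, which contradicts S2.

By S1, we only need to consider $A \in P$ and $B \in Q$. Let $Z = W \sm (P \cup Q)$. The other nodes in $K$ are adjacent to both $A$ and $B$, so they are outside $P \cup Q$. Then, $(P \sm A) \cup Q \cup Z \subseteq (V \sm K) \cup B$ and, thus, $A \ci_p Q | Z \cup (P \sm A)$. Moreover, $P \sm A \ci_p Q | Z$ by S1. Contraction gives $P \ci_p Q | Z$.
\end{proof}

\begin{lemma}\label{lem:settled}
Whenever line 3 is reached, $G$ is blargest and settled. Line 4 is executed at most $\binom{n}{2}$ times.
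\end{lemma}

\begin{proof}
After line 1, $G$ is blargest and satisfies S1 and S3. Line 2 preserves this. It also establishes S2 because, by Lemma \ref{lem:basic}(a), an edge that cannot be removed when it is visited cannot be removed after further removals.

Consider line 4. By S3 or Lemma \ref{lem:tight}, $K$ has a tight interior node. This node has no spouse in $G[K,U]$, so $U$ is connected by Remark \ref{rem:tight}. Hence, $G[K,U]$ is blargest, and its proper components are the members of $\mathcal{K}$. Their interior nodes remain interior, and no edge has been added within them. So the old proper components remain anchored. If $K$ is a new one, then its interior nodes in $G$ are tight by Lemma \ref{lem:tight}, and they anchor it as in Remark \ref{rem:anchor}. Thus, S1 and S3 hold.

Finally, line 4 increases the number of non-adjacent pairs that lie within a proper component, and line 2 does not change this number.
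\end{proof}

\begin{lemma}\label{lem:structure}
Let $G$ be settled, and let $F$ be a blargest MCCG with $I(G) \subseteq I(F) \subseteq I(p)$. Then,
\begin{itemize}
\item[(a)] every proper component of $G$ is a proper component of $F$,
\item[(b)] $F$ and $G$ have the same scopes,
\item[(c)] every proper component $K$ of $F$ is a cell of $G$, and $F_K$ is admissible, and
\item[(d)] if $F \neq G$, then $F_K \neq U_K$ for some such $K$, and some move on $K$ gives a graph $U$ with $I(G[K,U]) \subseteq I(F)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $K$ be a proper component of $G$, and let $Z$ be a set of tight interior nodes that separates $A$ and $B$ in $G_K$. Then, $A \ci_F B | Z$ by Lemma \ref{lem:basic}(e). Moreover, $sc_F(E) = K$ for all $E \in Z$, by Lemma \ref{lem:basic}(c) and Remark \ref{rem:tight}. If some $E \in Z$ has no spouse in $F$, then $K = co_F(E)$. This component is proper because $A$ and $B$ are not adjacent.

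Otherwise, $Z$ avoids the core $W$ formed by the nodes without spouses in $F$. Take $E \in Z$. Since $A \nci_F E$ and $E \nci_F B$, Lemma \ref{lem:core} gives paths from $A$ to $E$ and from $E$ to $B$ with their inner nodes in $W$. Their union contains a path from $A$ to $B$ with its inner nodes in $W \cup Z = W \triangle Z$. This contradicts $A \ci_F B | Z$.

(b) Obtain $F'$ from $F$ by flattening the proper components that are not proper components of $G$. By (a), $F'$ and $G$ have the same undirected components. By Lemma \ref{lem:basic}(c,d), $F'$ is a subgraph of $G$ and $I(F') \subseteq I(p)$. Then, $F'$ has all the bidirected edges of $G$ by S2 and Lemma \ref{lem:basic}(a). So $G$, $F'$ and $F$ have the same scopes.

(c) Some $A \in K$ has no spouse in $F$, so $K = sc_G(A)$ by (b). If $K$ is not a proper component of $G$, then it meets none by (a). In that case, its nodes have no neighbors in $G$, and (b) shows that $K = A \cup ad_G(A)$ and that $K$ is complete in $G$. So $K$ is a cell. The scope of a border node is larger than $K$. Thus, the node has a spouse in $F$, and it is simplicial in $F_K$. Moreover, $F_K$ is a subgraph of $U_K$ by Lemma \ref{lem:basic}(c).

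(d) If $F_K = U_K$ for all such $K$, then none of them is a complete cell. Then, $F$ and $G$ have the same undirected edges and scopes, so $F=G$. Otherwise, take $K$ with $F_K \neq U_K$. By Lemma \ref{lem:moves}, some move gives a graph $U$ that contains $F_K$. Obtain $F''$ from $F$ by flattening the proper components that are not in $\mathcal{K}$. By (b), the interior nodes of the members of $\mathcal{K}$ have no spouses in $F''$. So $F''$ is a subgraph of $G[K,U]$, and $I(G[K,U]) \subseteq I(F'') \subseteq I(F)$.
\end{proof}

\begin{theorem}\label{the:general}
For any distribution, the algorithm in Table \ref{tab:general} returns an inclusion optimal MCCG, and it can be run with $O(n^6 s(n))$ tests.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:settled}, the algorithm stops after $O(n^2)$ rounds with a settled graph for which line 3 fails. This graph is inclusion optimal by Lemma \ref{lem:structure}(d).

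In each round, line 2 considers $O(n^2)$ graphs. There are $O(n^2)$ moves M1 and M2, because each is determined by an interior node and one more node. Each of these graphs and moves costs $n^2 s(n)$ tests by Lemma \ref{lem:markov}. By Lemmas \ref{lem:factors} and \ref{lem:split}, all the moves M3 cost $n^2$ tests per cell, and there are at most $n$ cells.
\end{proof}

\subsection{Recognizing Inclusion Optimal MCCGs}

When line 4 is executed, the graph that is abandoned may already be inclusion optimal. We show below that the algorithm cannot afford to find out whether it is.

\begin{remark}\label{rem:star}
Assume that all the nodes of a proper component $K$ but one, $O$, are simplicial. Then, $K \sm O$ splits into two non-empty sets with no edge between them. Indeed, $O$ has two non-adjacent neighbors, and no chordless path within $K \sm O$ can join them.
\end{remark}

\begin{theorem}\label{the:recognize}
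Let $n = 2h+4$ with $h \geq 3$. There is a MCCG $H$ such that deciding whether $H$ is inclusion optimal takes at least $\binom{2h-1}{h} = \Omega(2^n/\sqrt{n})$ tests, even for strictly positive distributions that are Markovian with respect to $H$.
\end{theorem}

\begin{proof}
Let $V$ consist of the nodes $O$, $A$, $B$, $D$ and $E$, and a set $T$ of $2h-1$ nodes. Let $L = T \cup \{A,B\}$ and $K = L \cup O$. Below, $S$ and $S'$ range over the subsets of $T$ of size $h$. We consider MCCGs that share the edges $A \bi E$, $B \bi E$, $D \bi E$, and a bidirected edge from $D$ to every node in $T$. Their remaining edges lie within $K$.
\begin{itemize}
\item In $H$, every two nodes in $K$ are spouses.
\item In $F^*$, the node $O$ is a neighbor of every node in $L$.
\item In $F^S$, two nodes are neighbors if both are in $S \cup \{O,A\}$ or both are in $(T \sm S) \cup \{O,B\}$.
\end{itemize}
These graphs have the same scopes, and $I(H) \subsetneq I(F^S) \subseteq I(F^*)$. Let $q$ be a regular Gaussian distribution that is faithful to $F^*$. Let $p$ be the product of $q$, $r_{L \cup E}$, and $r_{S' \cup \{A,B,D\}}$ for all $S'$. Let $p^S$ be the same product without the term for $S'=S$.

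By Lemma \ref{lem:markov}(ii), $r_R$ is Markovian with respect to a MCCG if $R$ is connected and avoids a core. Hence, $p$ and $p^S$ are Markovian with respect to $H$. The graph $F^S$ has the core $\{O\}$, and $L \cup E$ is connected in it. So is $S' \cup \{A,B,D\}$ for $S' \neq S$, because $S'$ meets both $S$ and $T \sm S$. Therefore, $I(F^S) \subseteq I(p^S)$, and $H$ is not inclusion optimal for $p^S$.

On the other hand, $H$ is inclusion optimal for $p$. To see this, note that $H$ is settled because its adjacent nodes are dependent in $q$. Its only cell is $K$, whose only interior node is $O$. Let $F \neq H$ be blargest with $I(H) \subseteq I(F) \subseteq I(p)$. By Lemma \ref{lem:structure} and Remark \ref{rem:star}, $F$ differs from $H$ only within $K$, it has the core $\{O\}$, and $L$ splits into non-empty sets $X$ and $Y$ with no edge of $F$ between them.
\begin{description}
\item[Case 1] $A$ and $B$ are in the same set, say $X$. Then, $X \cup E \ci_F Y | O$. This fails in $r_{L \cup E}$.
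\item[Case 2] $A$ and $B$ are in different sets. By symmetry, we may assume that $X$ contains $A$ and some $S'$. Then, $X \cup D \ci_F B | O$. This fails in $r_{S' \cup \{A,B,D\}}$.
\end{description}
Either case contradicts $I(F) \subseteq I(p)$.

Finally, assume that a test $(X,Y,Z)$ has different answers in $p$ and $p^S$. Then, the independence fails in $r_{S \cup \{A,B,D\}}$ and in no other term of the product. We claim that $S = T \cap (X \cup Y \cup Z)$. Otherwise, fix a node of $X$ and a node of $Y$ in $S \cup \{A,B,D\}$. Replace a node of $S$ other than these two with a node of $T \sm S$ that is in $X \cup Y \cup Z$. The independence fails in the term for the resulting set too, which is a contradiction. So the run on $p$ needs a different test for every $S$.
\end{proof}

\subsection{Discussion}

Theorems \ref{the:general} and \ref{the:recognize} show that finding an inclusion optimal MCCG takes $O(1.62^n)$ tests, whereas recognizing one takes nearly $2^n$. The latter bound is tight up to a polynomial factor, since the $\binom{n}{2}2^{n-2}$ tests between two single nodes determine $I(p)$.

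The graphs above also show how badly Meek's conjecture fails for MCCGs. Apply Lemma \ref{lem:structure} and Remark \ref{rem:star} to a distribution that is faithful to $F^S$. Any blargest $F$ with $I(H) \subsetneq I(F) \subseteq I(F^S)$ splits $L$ and has all the adjacencies of $F^S$, so $F=F^S$. Thus, no model lies strictly between $I(H)$ and $I(F^S)$, although the two graphs differ by $h(h+1)$ adjacencies, which is about $n^2/4$. The counterexample of \citet{Pena2013} concerns a difference of one adjacency.

The minimal separators of a graph can be listed in polynomial time per separator \citep{Berry2000}. So the running time of our algorithm is also $s(n)$ times a polynomial.

\section{Learning MCCGs under Intersection and Composition}\label{sec:both}

In this section, we show that intersection and composition together bring the number of tests down to $\Theta(n^2 \log n)$. The algorithm is shown in Table \ref{tab:fast}. It starts from the covariance graph, and turns some disjoint cells into proper components.

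\begin{table}[ht]
\caption{Algorithm for learning MCCGs under intersection and composition.}\label{tab:fast}
\centering\small
\begin{tabular}{rl}
\hline
& Input: A distribution $p$ that satisfies intersection and composition.\\
& Output: A MCCG $G$ that is inclusion optimal for $p$.\\[3pt]
1 & Compute the covariance graph $H$ of $p$, and set $G=H$\\
2 & For each cell $K$ of $H$ that meets no proper component of the current $G$\\
3 & \quad Let $N$ and $C$ be the sets of interior and border nodes of $K$\\
4 & \quad If $C = \emptyset$, or $C \ci_p A | N \sm A$ for some $A \in N$,\\
 & \quad or $X \ci_p C \sm X | N$ for some $\emptyset \neq X \subsetneq C$, then\\
5 & \qquad Compute the concentration graph $U$ of $p_K$\\
6 & \qquad While a node in $C$ has two non-adjacent neighbors in $U$, join them\\
7 & \qquad If $U$ is not complete, replace the edges of $G$ within $K$ with those of $U$\\
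\hline
\end{tabular}
\end{table}

\subsection{Correctness of the Algorithm}

The proof of S1 in the next lemma is a variant of the pairwise Markov property of \citet[Corollary 2]{Pena2013}. It uses neither intersection nor weak transitivity.

\begin{lemma}\label{lem:replace}
Let $p$ satisfy composition, and let $H$ be its covariance graph. Take some disjoint cells of $H$. Obtain $G$ by replacing the edges within each such cell $K$ with a non-complete admissible graph with respect to which $p_K$ is Markovian. Then, $G$ is a settled blargest MCCG with the same scopes as $H$.
\end{lemma}

\begin{proof}
The nodes in a cell are pairwise dependent, so the admissible graphs are connected. Hence, $G$ is a blargest MCCG with the same scopes as $H$. Spouses are dependent, so S2 holds. Every interior node is tight by decomposition, so S3 holds by Remark \ref{rem:anchor}.

For S1, we check Lemma \ref{lem:markov}(ii) with the core $W$ of nodes without spouses. Let $Z = W \sm (P \cup Q)$. By composition, it suffices to show that $A \ci_p B | Z$ for $A \in P$ and $B \in Q$. Let $K = co_G(A)$, $Z_1 = Z \cap K$ and $Z_2 = Z \sm K$.
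\begin{description}
\item[Case 1] $B \notin K$. No node in $B \cup Z_2$ is in the scope of a node in $A \cup Z_1$. So $A \cup Z_1 \ci_p B \cup Z_2$ by composition, and $A \ci_p B | Z$ by weak union.
\item[Case 2] $B \in K$. A chordless path from $A$ to $B$ in $G_K$ has its inner nodes in $W$, and it cannot stay within $P \cup Q$. So $Z_1$ separates $A$ and $B$ in $G_K$, and $A \ci_p B | Z_1$. Moreover, $K \ci_p Z_2$ by composition. Then, $A \ci_p B | Z$ by weak union and contraction.\qedhere
\end{description}
\end{proof}

\begin{theorem}\label{the:fast}
Under intersection and composition, the algorithm in Table \ref{tab:fast} returns an inclusion optimal MCCG, and it can be run with $O(n^2 \log n)$ tests.
\end{theorem}

\begin{proof}
By intersection, lines 5 and 6 compute the smallest admissible graph with respect to which $p_K$ is Markovian. If $C \neq \emptyset$, then $C$ is the only class and no move M1 exists. The two kinds of independence in line 4 then say that $p_K$ is Markovian with respect to the result of a move M2 or M3. By Lemma \ref{lem:moves}, one of them holds if and only if that smallest graph is not complete.

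The output $G$ is settled by Lemma \ref{lem:replace}. If it is not inclusion optimal, then Lemmas \ref{lem:structure} and \ref{lem:basic}(e) give a cell $K$ of $G$ and an admissible graph other than $U_K$ with respect to which $p_K$ is Markovian. Since $G$ and $H$ have the same scopes, $K$ is a cell of $H$ with the same border. If $K$ is a proper component of $G$, this contradicts the minimality of the graph inserted in line 7. If $K$ is a complete cell of $G$, then it would have been replaced in line 7. So $G$ is inclusion optimal.

We now count the tests. Line 1 takes $\binom{n}{2}$. A cell that reaches line 5 either becomes a proper component, or has no border and thus meets no other cell. So these cells are disjoint, and line 5 takes at most $\binom{n}{2}$ tests in total. The tests $C \ci_p A | N \sm A$ number at most $n$ in total.

It remains to search for $X$ in line 4. Start with a single node of $C$ as $X$. While $X \neq C$ and $X \nci_p C \sm X | N$, find a node $B \in C \sm X$ with $X \nci_p B | N$, and add it to $X$. By composition, $B$ can be found by bisection with $O(\log n)$ tests. At all times, $X$ is contained in every factor of $C$ given $N$ that contains the initial node. So the search ends with $X=C$ if and only if no set as in line 4 exists. This takes $O(n \log n)$ tests for each of at most $n$ cells.
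\end{proof}

\begin{theorem}\label{the:faithful}
If $p$ is faithful to some MCCG, then such a MCCG can be found with $O(n^2)$ tests, and $\binom{n}{2}$ tests are needed.
\end{theorem}

\begin{proof}
Let $p$ be faithful to the blargest MCCG $F$. Assume that a set $X$ as in line 4 exists for a cell $K$. Replacing the edges of $H$ within $K$ with the result of the corresponding move M3 gives a settled graph, by Lemma \ref{lem:replace}. Then, $K$ is a proper component of $F$ and $F_K$ is admissible, by Lemma \ref{lem:structure}. So the components of $F_C$ are complete. By Lemma \ref{lem:basic}(e), two nodes in $C$ are dependent given $N$ if and only if they are in the same component, and there are at least two components. Therefore, it suffices to fix $A \in C$ and try the single set $X = A \cup \{B \in C \sm A : A \nci_p B | N\}$. This takes at most $n$ tests per cell.

The lower bound holds because the $2^{\binom{n}{2}}$ undirected graphs induce different models, and a test has two possible answers.
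\end{proof}

\subsection{Optimality of the Algorithm}

We now prove that the logarithmic factor cannot be removed without faithfulness. We hide about $n/2$ connectivity problems in one distribution. Then we apply the rank argument that \citet{Hajnal1988} used for the communication complexity of connectivity.

Let $b_m$ be the number of partitions of a set $L$ of size $m$, so that $\log b_m = \Omega(m \log m)$. Say that two partitions are \emph{linked} if no set other than $\emptyset$ and $L$ is a union of blocks of both. The $b_m \times b_m$ matrix with entry one for linked pairs and zero otherwise is non-singular \citep{DowlingWilson1975}. Indeed, by M\"obius inversion its entry for two partitions is the sum of $(-1)^{|\tau|-1}(|\tau|-1)!$ over their common coarsenings $\tau$. So it is congruent, through a unitriangular matrix, to a non-singular diagonal matrix.

\begin{theorem}\label{the:log}
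Learning an inclusion optimal MCCG under intersection and composition takes $\Omega(n^2 \log n)$ tests, even for regular Gaussian distributions with vector variables.
\end{theorem}

\begin{proof}
Let $n \geq 4$. Let $V$ consist of a set $L$ of $m = \lfloor n/2 \rfloor$ nodes and the nodes $O_1, \ldots, O_k$, with $k=n-m$. For each tuple $\pi = (\pi_1, \ldots, \pi_k)$ of partitions of $L$, we define a distribution $q_\pi$. The variables $O_i = (O_{i,0}, \ldots, O_{i,m})$ are independent standard Gaussian vectors. Number the blocks of $\pi_i$ from one, and let $\pi_i(B)$ be the number of the block that contains $B$. For $B \in L$, let
\[
B = \epsilon_B + \sum_{i=1}^k \big(O_{i,0} + O_{i,\pi_i(B)}\big).
\]
The errors are jointly Gaussian and independent of the $O_i$. They have variance $2km$, and
\[
\mathrm{cov}(\epsilon_B, \epsilon_{B'}) = 1 - k - |\{i : \pi_i(B) = \pi_i(B')\}| \quad \text{for } B \neq B'.
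\]
This matrix is strictly diagonally dominant, so $q_\pi$ is regular. Write $O_J = \{O_i : i \in J\}$. For $B \neq B'$, we have
\begin{equation}\label{eq:cov}
\mathrm{cov}(B, B' | O_J) = 1 - |J| - |\{i \in J : \pi_i(B) = \pi_i(B')\}|.
\end{equation}

Let $p = q_\pi \times q_\rho$ for two tuples $\pi$ and $\rho$. In its covariance graph $H$, the $O_i$ are pairwise non-adjacent and all the other pairs are adjacent. By (\ref{eq:cov}), $X \ci_p L \sm X | O_i$ if and only if $X$ is a union of blocks of both $\pi_i$ and $\rho_i$. We claim that an inclusion optimal MCCG for $p$ has no proper component if and only if $\pi_i$ and $\rho_i$ are linked for all $i$.

Assume first that $\pi_i$ and $\rho_i$ are not linked. By Lemma \ref{lem:replace}, we can split the border $L$ of the cell $L \cup O_i$ and obtain a MCCG $G$ with $I(H) \subsetneq I(G) \subseteq I(p)$. Now let $F$ be a MCCG without proper components such that $I(F) \subseteq I(p)$. By Lemma \ref{lem:basic}(d), it has the same separations as a bidirected graph, which must contain $H$. So $I(F) \subseteq I(H)$, and $F$ is not inclusion optimal.

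Assume next that $I(F) \subseteq I(p)$ and that $F$ has a proper component $K$. Some node in $K$ has no spouse, so $K$ contains all its adjacents in $H$. Hence, $K = L \cup O_J$ with $J \neq \emptyset$.
\begin{description}
\item[Case 1] $|J| \geq 2$. Let $M$ be the covariance matrix of $L$ given $O_J$ in $q_\pi$. It is positive definite, and its off-diagonal entries are negative by (\ref{eq:cov}). Thus, all the entries of $M^{-1}$ are positive. Consider the concentration matrix of the marginal of $q_\pi$ over $K$. Its entries for the pairs $(B,B')$, $(B,O_{i,0})$ and $(O_{i,0},O_{j,0})$ with $i \neq j$ are
\[
(M^{-1})_{BB'}, \quad -(M^{-1}\mathbf{1})_B \quad \text{and} \quad \mathbf{1}^T M^{-1} \mathbf{1}.
\]
None of them is zero. So no two nodes in $K$ are independent given the rest of $K$. Since $K$ is not complete, this contradicts Lemma \ref{lem:basic}(e).
\item[Case 2] $J = \{i\}$. Every node in $L$ depends on some $O_j \notin K$, so it has a spouse and is simplicial. By Remark \ref{rem:star} and Lemma \ref{lem:basic}(e), $X \ci_p L \sm X | O_i$ for some $\emptyset \neq X \subsetneq L$. So $\pi_i$ and $\rho_i$ are not linked.
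\end{description}
This proves the claim.

Let $\Lambda(\pi,\rho)$ be one if $\pi_i$ and $\rho_i$ are linked for all $i$, and zero otherwise. The matrix $\Lambda$ is the $k$-th Kronecker power of a non-singular matrix, so its rank is $b_m^k$. By the claim, a learning algorithm with $t$ tests gives a decision tree of depth $t$ for $\Lambda$. Since $I(p) = I(q_\pi) \cap I(q_\rho)$, the indicator that a test reports independence has the form $f(\pi)f(\rho)$. If the two subtrees below that test compute $\Lambda_1$ and $\Lambda_0$, then the tree rooted at it computes
\[
\Lambda_0(\pi,\rho) + f(\pi)f(\rho)\big(\Lambda_1(\pi,\rho) - \Lambda_0(\pi,\rho)\big).
\]
By induction, a tree of depth $t$ computes a matrix of rank at most $3^t$. Therefore, $t \geq k \log_3 b_m = \Omega(n^2 \log n)$.
\end{proof}

\subsection{Discussion}

This completes the proof of the bounds in Table \ref{tab:summary}. Among the combinations of intersection, composition and weak transitivity, polynomially many tests suffice for MCCGs exactly when the first two properties are both assumed. In particular, they suffice for every regular Gaussian distribution, despite the failure of Meek's conjecture.

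The following points are not settled by our results.
\begin{itemize}
\item When all three properties are assumed, our bounds differ by a factor $\log n$. The distributions in Theorem \ref{the:log} need not satisfy weak transitivity. That theorem does not cover randomized algorithms either.
\item The exponential growth rate of $s(n)$ is not known. Our results show that it equals the growth rate of the number of tests, so any progress on one carries over to the other.
\item The Gaussian distributions in our lower bounds have vector variables. We do not know whether Theorem \ref{the:composition} holds for singular Gaussian distributions with scalar variables.
\item For AMP CGs, we have proven only the lower bound under composition without intersection.
\end{itemize}

\end{document}
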